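# Optimal control of hybrid systems with intersecting sliding surfaces: the sharp approximation order under diagonal dominance, and undecidability on its boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite horizon optimal control of Filippov systems with Lipschitz vector fields, a compact control set and bounded trajectories. At most $k$ switching surfaces meet at a point. No transversality, dwell time or bound on the number of transitions is assumed. For relay systems whose jump matrix is strictly diagonally dominant, we show that every trajectory lies within $O(N^{-1/k})$ of a trajectory generated by a control with $N$ constant pieces and free switching times. For every $k$ this order is sharp in the worst case over a compact set of initial states, even for uncoupled relays and for piecewise polynomial controls of fixed degree. When the data are also polynomial, we give an algorithm which returns a globally $\varepsilon$-optimal control together with a lower bound on the optimal value. Strict dominance cannot be replaced by weak dominance. We construct polynomial problems with two switching surfaces and a constant, positive definite, weakly dominant jump matrix whose trajectories are unique and depend continuously on the control, but whose optimal values no algorithm can approximate.

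## 1. Introduction

A hybrid system with autonomous transitions follows different vector fields in different regions of the state space. When these fields point towards a common boundary, the state slides along it in the sense of Filippov [10]. Numerical methods for optimal control of such systems replace measurable controls by controls with finitely many smooth pieces. We ask how many pieces are needed for a given accuracy, and whether an algorithm can know that it has used enough of them.

Pytlak and Suski [16] proposed an exact penalty algorithm for problems with sliding modes and showed that its accumulation points satisfy a weak maximum principle. Its discretization is studied in [17]. They work with a fixed compact family of piecewise smooth controls. They assume that transitions are transversal, bounded in number and separated in time, and they exclude intersecting sliding surfaces. Smoothing methods are analysed in [21], [23], a discretization with switch detection in [15], and dynamic programming for trajectories with finitely many transitions in [4]. These results do not estimate how much is lost by restricting the controls.

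For Lipschitz differential equations the loss is $O(1/N)$, and it can be smaller at the final time [20], [22]. For one-sided Lipschitz inclusions, Euler approximations have order $1/2$ in every dimension [9]; see [3] for discrete relaxation results. However, the one-sided Lipschitz condition forces the jump of the vector field to be normal to the switching surface. In the model of [16] the direction of the jump may depend on the control, and then averaging the vector fields gives the wrong motion. For example, let
$$z'=u-\lambda,\qquad y'=u\lambda,\qquad \lambda\in\operatorname{Sign}z,\qquad z(0)=0.$$
Every control with values $\pm1$ gives $y'=1$, while the average of the two fields gives $y'=0$.

We show that the order of approximation is governed by the codimension $k$ of the intersections. Under strict diagonal dominance it equals $1/k$ (Theorems 3.2 and 3.3), so no order independent of the codimension exists. The upper bound comes from a statement about all Filippov systems of the form considered here, including those without uniqueness (Theorem 3.1). Its proof cuts the motion near an intersection into loops and replaces infinitely many small loops by a bounded number of dilated ones. The same statement gives computable lower bounds on the optimal value, and hence a global algorithm with a stopping test (Theorem 3.4). On the boundary of diagonal dominance no such algorithm exists, already for two surfaces (Theorem 3.5).

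Undecidability is known for reachability in piecewise constant systems [2], for quantum control [8] and for stability of polynomial vector fields [13]. Theorem 3.5 differs from these results in that it concerns a fixed horizon, a fixed error tolerance and dynamics which depend continuously on the control.

Several of our tools are borrowed. Diagonal dominance is the relay counterpart of the Harrison–Reiman condition for reflected processes [11], whose critical cases are studied in [5]. The choice of cutting points by averaging is the shifting technique of [12]. The detection of integers by periodic functions goes back to Richardson [18].

## 2. Hybrid systems with intersecting switching surfaces

We write $|\cdot|$ for the maximum norm and for the Lebesgue measure of a set. The state is $x\in\mathbb R^n$ and the switching surfaces are $\{x_i=0\}$, $i=1,\dots,m$. Each $\sigma\in\{-1,1\}^m$ has its vector field $f_\sigma(x,u)$. For $s\in\{-1,0,1\}^m$ put
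$$F_s(x,u)=\operatorname{co}\{f_\sigma(x,u):\ \sigma_i=s_i\text{ whenever }s_i\ne0\}.$$
A *trajectory* is an absolutely continuous solution of
$$x'\in F(x,u):=F_{(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_m)}(x,u)\tag{2.1}$$
for a measurable control $u:[0,T]\to U$.

Curved surfaces $h_i(x)=0$ with locally Lipschitz gradients are included. It suffices to adjoin the variables $z=h(x)$, with vector fields $h_xf_\sigma$, as the first $m$ coordinates.

We make the following hypotheses.

**(H1)** $U$ is a compact subset of a Euclidean space and the $f_\sigma$ are continuous. There are compact sets $X_0\subset K$ such that trajectories starting in $X_0$ stay in $K$ up to time $T$. A closed cube $X$ contains all points within distance $1$ of $K$. On $X\times U$ the $f_\sigma$ are bounded by $B>0$ and are $\Lambda$-Lipschitz in $x$.

**(H2)** At each point of $K$ at most $k$ of the coordinates $x_1,\dots,x_m$ vanish, where $1\le k\le m$.

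Hypothesis (H2) always holds with $k=m$. Under (H1), every control has at least one trajectory from each $x_0\in X_0$ [10].

An *approximate trajectory* is a function $\tilde x:[0,T]\to X$ which is absolutely continuous between finitely many jumps. It is right-continuous on $(0,T)$, and jumps at $0$ and $T$ are allowed. Its *defect* for a control $u$ is
$$D(\tilde x,u)=\sum|\text{jumps of }\tilde x|+\int_0^T\operatorname{dist}\big(\tilde x',F(\tilde x,u)\big)\,dt .$$
Uniform stability is the following property.

**(S)** There is a nondecreasing function $\omega\ge0$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, such that $\|x-\tilde x\|_\infty\le\omega(D(\tilde x,u))$ whenever $x$ is a trajectory of $u$, $\tilde x$ is an approximate trajectory and $\tilde x(0)=x(0)\in X_0$.

Under (S) a control and an initial state determine a unique trajectory, denoted by $x^u$.

Property (S) can be checked directly for *relay systems*, that is, when $f_\sigma=f+G\sigma$. Then (2.1) reads
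$$x'=f(x,u)+G(x,u)\lambda,\qquad\lambda_i\in\operatorname{Sign}x_i,\tag{2.2}$$
where $\operatorname{Sign}0=[-1,1]$. The *jump matrix* $M(x,u)$ consists of the first $m$ rows of $-G(x,u)$.

**(DD)** The system has the form (2.2). For each $\xi\in K$, with $I=\{i\le m:\xi_i=0\}$, there are weights $\kappa_i>0$ such that
$$\kappa_iM_{ii}(\xi,u)>\sum_{j\in I\setminus\{i\}}\kappa_j|M_{ji}(\xi,u)|\qquad\text{for all }i\in I,\ u\in U .$$

Every system with one surface is a relay system. If it follows $f_1$ on $\{h<0\}$ and $f_2$ on $\{h>0\}$, then (DD) says that $h_x(f_1-f_2)>0$ on the surface. Crossing, sliding, grazing and infinitely many transitions are all permitted.

**Proposition 2.1.** *Hypotheses (H1) and (DD) imply (S) with $\omega(\delta)=L\delta$ for some constant $L$.*

The proof is given in Appendix A.

## 3. Optimal control problem with sliding modes and piecewise constant controls

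Let $\phi$ be Lipschitz on $X$. The problem **(P)** is to find
$$V(x_0)=\inf\{\phi(x(T)):\ x\text{ is a trajectory},\ x(0)=x_0\}.$$
Since $\phi$ need not be smooth, it may contain the exact penalty terms by which terminal constraints are treated in [16].

An *$N$-step control* is constant on each of at most $N$ intervals covering $[0,T]$. The infimum over trajectories of such controls is $V_N(x_0)$.

An *$(N,\delta)$-polygon* is an approximate trajectory $\tilde x$ together with a control $\tilde u$ and a partition of $[0,T]$ into at most $N$ intervals, such that:

- inside each interval $\tilde x$ is affine, $\tilde u$ is constant, and $\operatorname{dist}(\tilde x',F(\tilde x,\tilde u))\le\delta$ at every time;
- the sizes of the jumps of $\tilde x$ sum to at most $\delta$.

The defect of such a polygon is at most $(1+T)\delta$. For integers $q\ge1$ put
$$N_q=C_{n,k}\,q^k,\qquad\delta_q=BT\max\{1,3\Lambda\}/q,$$
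where $C_{n,1}=(n+1)(n+3)$ and $C_{n,k}=9(n+2)7^{k-1}C_{n,k-1}$.

**Theorem 3.1.** *Assume (H1) and (H2). There is $q_0$ such that for every $q\ge q_0$ and every trajectory $x$ with values in $K$ there is an $(N_q,\delta_q)$-polygon satisfying*
$$\tilde x(0)=x(0),\qquad\tilde x(T)=x(T),\qquad\|x-\tilde x\|_\infty\le3BT/q .$$
*If $k=m$, one can take $q_0=2BT$.*

**Theorem 3.2.** *Assume (H1), (H2) and (S). There is $C$ such that for every $x_0\in X_0$, every control $u$ and every $N\ge1$, some $N$-step control $u_N$ satisfies*
$$\|x^u-x^{u_N}\|_\infty\le CN^{-1/k}+\omega(CN^{-1/k}).$$
*In particular, (H1), (H2) and (DD) imply, for a constant $C'$,*
$$0\le V_N(x_0)-V(x_0)\le C'N^{-1/k}\qquad\text{for all }x_0\in X_0 .$$
*If the $N$ steps must have equal lengths, both bounds hold with $k+1$ in place of $k$.*

**Theorem 3.3.** *For every $k\ge1$ there is a problem in $\mathbb R^{k+3}$ which satisfies (H1), (H2) and (DD) with $m=k$, whose jump matrix is the identity and whose control set is a simplex, such that*
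$$\sup_{x_0\in X_0}\big(V_N(x_0)-V(x_0)\big)\ge c_kN^{-1/k}\qquad\text{for all }N\ge1,$$
*with $c_k>0$. The same holds, with a constant depending also on $d$, for controls made of $N$ polynomial pieces of degree at most $d$.*

We now turn to computation. We call a problem *algebraic* if:

- the $f_\sigma$ are polynomials with rational coefficients, and $T$ and $x_0$ are rational;
- $U$ and $\phi$ are semialgebraic over $\mathbb Q$;
- a rational cube $X$ is supplied for which (H1) holds with $X_0=\{x_0\}$.

Rational constants $B$ and $\Lambda$ can then be computed from the coefficients. We take $k=m$.

**Algorithm.** Fix a rational $\varepsilon>0$.

1. Set $q=\lceil2BT\rceil$.
2. Compute the infimum $\ell_q$ of $\phi(\tilde x(T))$ over all $(N_q,\delta_q)$-polygons with $\tilde x(0)=x_0$.
3. Decide whether there is a control $u$ with $q$ equal steps such that every $(qN_q,\delta_q)$-polygon from $x_0$ with control $u$ satisfies $\phi(\tilde x(T))\le\ell_q+\varepsilon$. If there is, return one such $u$ together with $\ell_q$ and STOP.
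4. Replace $q$ by $q+1$ and repeat from Step 2.

**Theorem 3.4.** *For an algebraic problem each step of Algorithm can be carried out by a Turing machine. If Algorithm stops, every trajectory $x$ of the returned control starting at $x_0$ satisfies*
$$\ell_q\le V(x_0)\le\phi(x(T))\le\ell_q+\varepsilon .$$
*Under (S), and in particular under (DD), Algorithm stops. The modulus $\omega$ need not be known.*

Uniqueness and continuous dependence cannot take the place of (S). Let
$$M_\beta=\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix}.$$
The symmetric part of $M_\beta$ is the identity. Any relay system with this jump matrix satisfies (DD) when $|\beta|<1$.

**Theorem 3.5.** *From a polynomial $\Pi$ with integer coefficients one can effectively construct an algebraic problem with the following properties.*

*(i) The system is a relay system with $m=2$ and $M\equiv M_1$. It is affine in the control, $U$ is a box, $T=2$, $x_0=0$, and $\phi$ is a coordinate function.*

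*(ii) Every measurable control and initial state give a unique trajectory. It depends continuously on them, from $L^1\times\mathbb R^n$ to the uniform norm.*

*(iii) $V(0)=0$ if $\Pi$ has no integer zero, and $V(0)\le-1$ otherwise.*

*Consequently no algorithm computes $V(0)$ with error less than $1/2$ for all these problems. Nor can an algorithm produce, for all of them, lower bounds converging to $V(0)$.*

The last statement applies, for instance, to computable hierarchies of convex relaxations such as that of [1]. With one surface a positive jump matrix implies (DD). Thus two is the smallest number of surfaces for which a positive definite jump matrix allows this phenomenon.

Theorems 3.1, 3.2 and 3.4 are proved in Section 4, Theorem 3.3 in Section 5, and Theorem 3.5 in Section 6.

## 4. Approximation of trajectories by polygons

We use Richter's theorem ([19], see also [7]) in the following form. *If $g$ is an integrable function on an interval, with values in a set $S\subset\mathbb R^p$ almost everywhere, then $\int g$ is a nonnegative linear combination of at most $p$ elements of $S$.* The set $S$ need not be closed.

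We first study systems with frozen coefficients. Write $w=(z,y)\in\mathbb R^k\times\mathbb R^{n-k}$. For each $s\in\{-1,0,1\}^k$ let $W_s$ be an arbitrary subset of the unit ball of $\mathbb R^n$, and let $\Omega_s$ be the closure of $\{w:\operatorname{sgn}z=s\}$. We use the following terms.

- A *path* is an absolutely continuous function $w$ with $w'\in W_{\operatorname{sgn}z}$ almost everywhere.
- A *link* is a segment contained in some $\Omega_s$ and traversed with a constant velocity from $W_s$.
- A *chain* from $a$ to $b$ is a finite sequence of links. Its *duration* is the sum of their durations. Its *gap* is the sum of the distances from $a$ to the start of the first link, from the end of each link to the start of the next, and from the end of the last link to $b$.
- A *loop* with displacement $\Delta\in\mathbb R^{n-k}$ is a chain from $(0,0)$ to $(0,\Delta)$.

The distance from $a$ to any point of a chain is at most the duration plus the gap.

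The sets $\Omega_s$ are invariant under dilations and under translations in $y$. Hence a loop can be dilated by any positive factor. This multiplies its duration, displacement and gap by that factor and preserves the number of links. Loops can also be concatenated. Then durations and displacements add, and the gap is at most the sum of the gaps.

**Lemma 4.1.** *Let $w$ be a path on $[\alpha,\beta]$. Suppose that, up to a null set, $[\alpha,\beta]$ is the disjoint union of $Z=\{t:z(t)=0\}$ and countably many intervals $J$. Suppose that for each $J$ there is a loop with at most $p\ge1$ links, duration $|J|$, displacement equal to the increment $\Delta_J$ of $y$ on $J$, and gap $g_J$, where $\sum g_J<\infty$.*

*Then there is a loop with at most $(n-k+2)p$ links, duration $\beta-\alpha$, displacement $y(\beta)-y(\alpha)$ and gap at most $\sum g_J$.*

*Proof.* Let $S\subset\mathbb R^{n-k+2}$ be the set of triples (duration, displacement, gap) of loops with at most $p$ links. Put
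$$g(t)=(|J|,\Delta_J,g_J)/|J|\ \text{ on }J,\qquad g(t)=(1,y'(t),0)\ \text{ on }Z .$$
On $J$ we have $g(t)\in S$ by dilation. At almost every $t\in Z$ we have $z'(t)=0$, so $(0,y'(t))\in W_0$ is the velocity of a loop with one link. Thus $g(t)\in S$ almost everywhere.

By Richter's theorem, $\int g=(\beta-\alpha,\,y(\beta)-y(\alpha),\,\sum g_J)$ is a nonnegative combination of at most $n-k+2$ elements of $S$. Dilate the corresponding loops by the nonzero coefficients and concatenate them. ∎

**Lemma 4.2.** *Let $w$ be a path on $[0,\tau]$ and let $0<\varepsilon\le1$. There is a chain from $w(0)$ to $w(\tau)$ with duration $\tau$, gap at most $\varepsilon\tau$, and at most $C_{n,k}\,\varepsilon^{1-k}$ links.*

*Proof.* We use induction on $k$, with $n$ fixed.

*The case $k=1$.* Consider an interval in whose interior $z>0$. By Richter's theorem applied to $(1,w')$, its length and the increment of $w$ are reproduced by at most $n+1$ velocities from $W_1$, used for suitable times. Arrange these velocities in decreasing order of their $z$-components. Along the resulting broken line $z$ is concave in time and nonnegative at both ends, so the line lies in $\Omega_1$. It is a chain with gap zero. Intervals with $z<0$ are symmetric.

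If $z$ has no zero we are done. Otherwise let $\alpha$ and $\beta$ be its first and last zeros. Apply the construction to $[0,\alpha]$, to $[\beta,\tau]$, and to each component of $\{z\neq0\}$ in $(\alpha,\beta)$. The components give loops, which we merge by Lemma 4.1. The resulting chain has gap zero and at most $(n+1)^2+2(n+1)=C_{n,1}$ links.

*The inductive step.* Let $k\ge2$, and put $\eta=\varepsilon/7$ and $p=9C_{n,k-1}\eta^{1-k}$. We first prove the following claim.

(∗) *If $z\neq0$ on a compact interval $J$ and $\int_Jdt/|z|\le1/\eta$, then the ends of $w|_J$ are joined by a chain with duration $|J|$, gap at most $\eta|J|$ and at most $p$ links.*

Divide $J$ into at most $\lceil8/\eta\rceil\le9/\eta$ pieces, on each of which $\int dt/|z|\le1/8$. Let $[t_0,t_1]$ be a piece, and choose $i$ with $|z_i(t_0)|=|z(t_0)|=:r$. Then $t_1-t_0\le r/4$. Otherwise the bound $|z|\le5r/4$ on $[t_0,t_0+r/4]$ would make the integral at least $1/5$.

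Thus $z_i$ keeps its sign on the piece, and $w$ is there a path with $k-1$ switching coordinates. The inductive hypothesis, used with $\eta$, gives a chain with at most $C_{n,k-1}\eta^{2-k}$ links. Its duration and its gap are both at most $r/4$, so $z_i$ has the same sign along the chain. Its links are therefore links of the original family. Concatenation proves (∗).

If $|z|>\eta\tau$ throughout, apply (∗) to $[0,\tau]$. Otherwise let $\alpha$ and $\beta$ be the first and last times at which $|z|\le\eta\tau$. Claim (∗) applies to $[0,\alpha]$ and $[\beta,\tau]$ whenever they have positive length. It remains to treat $[\alpha,\beta]$.

Let $E$ be a component of $\{t\in(\alpha,\beta):z(t)\neq0\}$, and let $\psi$ be a primitive of $1/|z|$ on $E$. For $\vartheta\in[0,1/\eta)$, cut $E$ at the times where $\psi\in\vartheta+\eta^{-1}\mathbb Z$. The average over $\vartheta$ of the sum of $|z|$ at the cuts equals
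$$\eta\int_E|z|\,d\psi=\eta|E| .$$
For each $E$ fix $\vartheta$ for which this sum is at most $\eta|E|$.

Since $z$ is Lipschitz, $\psi$ is unbounded near any endpoint of $E$ at which $z=0$. Any other endpoint is $\alpha$ or $\beta$. Hence the cuts divide the components into countably many blocks $J$ to which (∗) applies, and each endpoint of a block is a cut, $\alpha$ or $\beta$.

After a translation in $y$, regard the chain of the block $J=[a,b]$ as a loop. Its gap is then at most $\eta|J|+|z(a)|+|z(b)|$. Each cut is counted twice, and each of $\alpha,\beta$ at most once. So these gaps sum to at most $\eta(\beta-\alpha)+4\eta\tau$.

Merge the loops by Lemma 4.1 and insert the result between the chains of $[0,\alpha]$ and $[\beta,\tau]$. The insertion adds at most $|z(\alpha)|+|z(\beta)|\le2\eta\tau$ to the gap. The total gap is at most $7\eta\tau=\varepsilon\tau$. The number of links is at most $(n-k+4)p\le(n+2)p=C_{n,k}\varepsilon^{1-k}$. ∎

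*Proof of Theorem 3.1.* By (H2) and compactness there is $\rho\in(0,1]$ such that, at each point of $K$, at most $k$ of the numbers $|x_1|,\dots,|x_m|$ are at most $\rho$. If $k=m$, take $\rho=1$. Let $q\ge q_0=2BT/\rho$, and divide $[0,T]$ into $q$ intervals of length $\tau=T/q$.

Fix one interval and let $\xi$ be the state at its left end. Choose $k$ of the indices $1,\dots,m$, including all those with $|\xi_i|\le\rho$. The other switching coordinates have constant nonzero signs within distance $2B\tau$ of $\xi$. Complete each $s\in\{-1,0,1\}^k$ by these signs and put
$$W_s=\{v:\ |v|\le B,\ \operatorname{dist}(v,F_s(\xi,u))\le\Lambda B\tau\ \text{ for some }u\in U\}.$$
On the chosen interval $x$ is a path for these sets, with speed bounded by $B$ instead of $1$. After rescaling time, Lemma 4.2 with $\varepsilon=1/q$ gives a chain with the same ends and duration. It has at most $C_{n,k}q^{k-1}$ links and gap at most $B\tau/q$. It stays within $2B\tau$ of $\xi$, hence in $X$ and within $3B\tau$ of $x$.

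To each link assign a control value $u$ which shows that its velocity $v$ lies in $W_s$. At any point $\tilde x$ of the link we have $F(\tilde x,u)\supset F_s(\tilde x,u)$, because $\tilde x\in\Omega_s$. Therefore $\operatorname{dist}(v,F(\tilde x,u))\le3\Lambda B\tau$. The $q$ chains together form the required polygon. ∎

*Proof of Theorem 3.2.* Small values of $N$ are covered by enlarging $C$. For large $N$ take the largest $q$ with $N_q\le N$, and let $u_N$ be the control of the polygon given by Theorem 3.1. By (S),
$$\|x^u-x^{u_N}\|_\infty\le3BT/q+\omega((1+T)\delta_q).$$
This is the first bound. The second follows from Proposition 2.1 and the Lipschitz continuity of $\phi$.

For $N$ equal steps take $q=\lceil N^{1/(k+1)}\rceil$. Replace the control of the polygon by a constant on each grid interval whose interior contains one of its breakpoints. This increases the defect by at most $2BTN_q/N=O(N^{-1/(k+1)})$. Now apply (S) as before. ∎

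*Proof of Theorem 3.4.* A polygon with a bounded number of pieces is described by finitely many real parameters. The conditions on them are first-order formulas over the ordered field of real numbers, with rational coefficients. By the Tarski–Seidenberg theorem [6], $\ell_q$ is a computable algebraic number and the test in Step 3 is decidable. When the test succeeds, a control with algebraic values can be found.

Theorem 3.1 gives $\ell_q\le V(x_0)$. Let $u$ have $q$ equal steps and let $x$ be a trajectory of $u$ from $x_0$. Apply Theorem 3.1 on each step, with horizon $T/q$ and with $U$ replaced by the value of $u$. This gives $q$ polygons with parameters $(N_q,\delta_q/q)$. Together they form a $(qN_q,\delta_q)$-polygon with control $u$ which ends at $x(T)$. The stated inequalities follow.

Now assume (S), and put $e_q=\operatorname{Lip}(\phi)\,\omega((1+T)\delta_q)$, so that $e_q\to0$. The cost of any polygon in Step 2 or Step 3 differs by at most $e_q$ from the true cost of its control. Hence $\ell_q\ge V(x_0)-e_q$. By Theorem 3.2 there are controls with $q$ equal steps whose costs tend to $V(x_0)$. They pass the test in Step 3 for large $q$. ∎

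## 5. Optimality of the order $1/k$

We prove Theorem 3.3. The example consists of $k$ nested oscillators. Except for the outermost one, each grows by the factor $1+\theta$ per cycle and supplies a resource which the next outer one consumes. The resource cannot be kept from one outer cycle to the next without cost. Each level therefore multiplies the number of switches by a factor of order $1/\theta$.

**The system.** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and put $e_0=e_{k+1}=0$. There are $2k$ modes $A_j,R_j$, $j=0,\dots,k-1$. Each mode $a$ has a velocity $v(a)$ and a sign vector $\sigma(a)\in\{-1,1\}^k$:
$$\begin{aligned}
v(A_j)&=e_j+e_{j+1}-\theta e_{j+2},&\qquad\sigma_i(A_j)=1&\iff i\in\{j+1,j+2\},\\
v(R_j)&=-(1+\theta)e_j-e_{j+1},&\qquad\sigma_i(R_j)=1&\iff i=j+1.
\end{aligned}$$
Let $O(a)=\{z:\sigma_i(a)z_i\ge0\text{ for all }i\}$. Identify the modes with the vertices of the probability simplex $U\subset\mathbb R^{2k}$, and extend $v$ and $\sigma$ affinely to $U$. On $[0,1]$ consider
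$$\begin{aligned}
z'&=v(u)+\sigma(u)-\lambda,\qquad\lambda_i\in\operatorname{Sign}z_i,\qquad\theta'=0,\qquad y'=u_{R_0},\\
c'&=|z_1|+\chi+\Gamma\Big(1-\sum_au_a^2\Big),\qquad\chi=\sum_{i=1}^k\big(1-\sigma_i(u)\lambda_i\big).
\end{aligned}$$
The set $X_0$ consists of the states with $z=0$, $y=c=0$ and $0\le\theta\le1/80$. The cost is $\phi=c+(\gamma-y)^+$, which is nonnegative along trajectories. The positive constants $\gamma$ and $\Gamma$ are fixed below and depend only on $k$. The jump matrix is the identity, and (H1), (H2) and (DD) hold.

**The value is zero when $\theta>0$.** A motion which uses modes $a$, stays in $O(a)$ and has velocity $v(a)$ is a trajectory, with $\lambda=\sigma(a)$ and $\chi=0$. We use only such motions. Put $T_k=0$ and $T_j=2(T_{j+1}+2)$.

We claim the following for $j=k-1,\dots,1$ and every $s>0$. From any state with $z_1,\dots,z_{j-1}\le0$ and $z_j=\dots=z_k=0$, one can add $se_{j+1}$ to $z$ in time at most $T_js/\theta$. During this motion $z_1,\dots,z_{j-1}$ are constant and the other coordinates of $z$ are bounded by $s$ in absolute value.

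To prove the claim by downward induction, suppose first that $z_j=-r$ and $z_{j+1}=\dots=z_k=0$. A *cycle of size $r$* has three stages.

1. Add $\theta re_{j+2}$ by the claim for $j+1$. This stage is empty if $j=k-1$.
2. Use $A_j$ for time $r$. Now $z_j=0$, $z_{j+1}=r$, and the later coordinates vanish.
3. Use $R_j$ for time $r$. Now $z_j=-(1+\theta)r$, and the later coordinates vanish.

The cycle takes time at most $(T_{j+1}+2)r$. Concatenate the cycles of sizes $s(1+\theta)^{-\nu}$ in the order $\nu=\dots,2,1,0$, and omit the last stage of the last cycle. The sizes sum to at most $2s/\theta$. They tend to zero at the initial time, so the motion starts from the required state. This proves the claim.

The same three stages with $j=0$ lead from $z=0$ back to $z=0$. They keep $|z_1|\le r$, take time at most $(T_1+2)r$, and include time $r$ in the mode $R_0$. Put $\gamma=1/(T_1+2)$. Repeating this cycle gives $c(1)\le r$ and $y(1)\ge\gamma-r$. Letting $r\to0$ shows that $V=0$.

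**Reduction to the vertices.** Given $u$, let $\hat u(t)$ be the first vertex $a$ which maximizes $u_a(t)$. Then
$$\sum_a|u_a-\hat u_a|=2\big(1-\max_au_a\big)\le2\Big(1-\sum_au_a^2\Big).$$
By Proposition 2.1, the cost with $\Gamma=0$ is Lipschitz in the $L^1$ norm of the control, uniformly in $\theta$. We can therefore fix $\Gamma$ so that $\hat u$ never costs more than $u$.

If $u$ has $N$ steps, so has $\hat u$. If $u$ has $N$ polynomial pieces of degree at most $d$, then inside a piece $\hat u$ changes only at zeros of nonzero polynomials $u_a-u_b$. So $\hat u$ has at most $(1+2k^2d)N$ steps. It thus suffices to prove the lower bound for step controls whose values are modes. Fix such a control.

**Balance relations.** We now have $\chi=\sum_i|\sigma_i-\lambda_i|$ and $|z_i'|\le4$. Moreover $\chi\ge2$ whenever $z\notin O(u)$. Write $z_i=z_i^+-z_i^-$. At almost every time with $\sigma_i=1$,
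$$|(z_i^-)'|\le2\chi,\qquad|(z_i^+)'-v_i|\le3\chi .$$
At almost every time with $\sigma_i=-1$ we have likewise $|(z_i^+)'|\le2\chi$ and $|(z_i^-)'+v_i|\le3\chi$.

Let $\mathbf 1_a$ indicate that the mode is $a$, and put $m_j=z_j^-+z_{j+1}^+$. The definition of the modes gives
$$(z_{j+1}^+)'\le\mathbf 1_{A_j}-\mathbf 1_{R_j}+3\chi,\qquad0\le j\le k-1,\tag{5.1}$$
$$m_j'\le\theta(\mathbf 1_{R_j}-\mathbf 1_{A_{j-1}})+6\chi,\qquad1\le j\le k-1.\tag{5.2}$$
Put $E(I)=\int_I\chi\,dt$ and $\eta_j=20^{j-k}/25$.

**Lemma 5.1.** *Let $0<\theta\le1/80$, $0\le j\le k-1$ and $s>0$. Let $I$ be a compact interval with $E(I)\le\eta_js$. Suppose that the set*
$$Y=\{t\in I:\ u(t)=R_j,\ z(t)\in O(R_j),\ z_{j+1}(t)\le2s\}$$
*has measure at least $s/(2\theta)$. Then $u$ switches at least $(80\theta)^{j-k}$ times in the interior of $I$.*

*Proof.* We use downward induction on $j$. Let $p=\lfloor1/(20\theta)\rfloor\ge1/(40\theta)$, so that $8sp<|Y|$. For $i=0,\dots,p$ let $t_i$ be the largest time with $|Y\cap(-\infty,t_i]|=8si$. These times lie in the closure of $Y$. Hence $z(t_i)\in O(R_j)$ and $z_{j+1}(t_i)\le2s$.

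At least $p/2\ge1/(80\theta)$ of the intervals $I'=[t_{i-1},t_i]$ satisfy
$$E(I')\le2\eta_js/p\le80\eta_j\theta s\le\theta s/6 .\tag{5.3}$$
Fix one of them, and let $\tau(a)$ be the time spent in the mode $a$ during $I'$. Integrating (5.1) gives
$$0\le2s+\tau(A_j)-8s+3E(I'),$$
so $\tau(A_j)\ge5s$. Thus $I'$ contains a switch in its interior, which settles the case $j=k-1$.

Let $j<k-1$. Since $z(t_{i-1})\in O(R_j)$, we have $m_{j+1}(t_{i-1})=0$. Put $s'=\theta\,\tau(R_{j+1})$. Integrating (5.2) for $m_{j+1}$ gives
$$0\le s'-5\theta s+6E(I'),$$
so $s'\ge4\theta s$. By (5.3), $E(I')\le20\eta_js'=\eta_{j+1}s'$.

Inequality (5.2) also gives $z_{j+2}\le m_{j+1}\le s'+6E(I')\le2s'$ throughout $I'$. The mode $R_{j+1}$ is used for time $s'/\theta$. Of this time at most $E(I')/2\le s'/(2\theta)$ is spent outside $O(R_{j+1})$. So the hypotheses hold for $j+1$, $s'$ and $I'$, and $I'$ contains at least $(80\theta)^{j+1-k}$ switches in its interior. Summing over the intervals satisfying (5.3) completes the proof. ∎

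*End of the proof of Theorem 3.3.* Take $\theta=N^{-1/k}/80$ and $b=\min\{\gamma^2/4,\gamma\eta_0\}$. Suppose that an $N$-step control with values in the modes has cost at most $b\theta$.

We check the hypotheses of Lemma 5.1 with $j=0$, $I=[0,1]$ and $s=\gamma\theta$. First, $E(I)\le b\theta\le\eta_0s$. The mode $R_0$ is used for time at least $\gamma-b\theta$. Of this time at most $b\theta/2$ is spent outside $O(R_0)$. Since $\int|z_1|\le b\theta$, the set where $z_1>2s$ has measure at most $b/(2\gamma)\le\gamma/8$. Therefore
$$|Y|\ge\gamma-\tfrac32b\theta-\gamma/8\ge\gamma/2=s/(2\theta).$$
The lemma gives at least $(80\theta)^{-k}=N$ switches, which is impossible. Hence $V_N\ge bN^{-1/k}/80$ at an initial state where $V=0$. ∎

## 6. Well-posed hybrid systems without a computable value

We prove Theorem 3.5. A smooth subsystem can make a certain quantity positive exactly when $\Pi$ has an integer zero. This quantity may be extremely small. Two relays then turn any positive value into a gain of fixed size.

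**Lemma 6.1.** *From $\Pi$ one can effectively construct a system $\xi'=g(\xi,w)$ and a polynomial $Q(\xi)$ with rational coefficients, with the following properties. The control $w$ ranges over a box. The field $g$ is polynomial with rational coefficients and affine in $w$, and each of its components depends only on $w$ and on earlier components of $\xi$. For $\xi(0)=0$:*

*(a) if $\Pi$ has no integer zero, then $Q(\xi(t))\le0$ on $[0,2]$ for every control;*

*(b) if $\Pi$ has an integer zero, then some control makes $Q(\xi(t))$ a positive constant on $[1,2]$.*

The proof is given in Appendix B.

*Proof of Theorem 3.5.* By the triangular structure we can compute an integer $\bar Q\ge1$ which bounds $|Q(\xi(t))|$ on $[0,2]$ for all controls, when $\xi(0)=0$. Put $\varrho=1+Q/\bar Q$, so that $0\le\varrho\le2$ along these solutions. Write $a\wedge b=a_1b_2-a_2b_1$. Add a control $v\in[-1,1]^2$ and states $z\in\mathbb R^2$, $y\in\mathbb R$, with
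$$z'=M_1\big(\varrho(\xi)v-\lambda\big),\qquad y'=v\wedge\lambda,\qquad\lambda_i\in\operatorname{Sign}z_i .\tag{6.1}$$
The state is $x=(z,\xi,y)$ and the cost is $y(2)$. A cube $X$ can be computed from the coefficients, so the problem is algebraic and (i) holds.

*Proof of (ii).* The component $\xi$ is unique and depends continuously on its initial value and on $w\in L^1$. Hence $b=\varrho(\xi)v\in L^1$ depends continuously on the data.

Compare two solutions of (6.1) with inputs $b$ and $\tilde b$. The matrix $M_1$ is weakly diagonally dominant, so the computation (A.1) in Appendix A, with unit weights, gives
$$\frac d{dt}\sum_{i=1}^2|z_i-\tilde z_i|\le4|b-\tilde b| .$$
Thus $z$ is unique and depends continuously on the data. Then $\lambda=b-M_1^{-1}z'$ is unique, and so is $y$.

Along a convergent sequence of data, $z$ converges uniformly and $\lambda$ is bounded. The formula for $\lambda$ shows that it converges weakly-star in $L^\infty$. Since $v$ converges in $L^1$, the function $y$ converges pointwise. It is $2$-Lipschitz, so the convergence is uniform.

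*Proof of (iii).* If $\Pi$ has no integer zero, then $0\le\varrho\le1$ for every control. Hence $z\equiv0$ with $\lambda=\varrho v$ is the solution of (6.1). It has $y'=0$, so $V(0)=0$.

If $\Pi$ has an integer zero, use the control of Lemma 6.1(b). On $[1,2]$ the function $\varrho$ is then a constant in $(1,2]$. Take $v=0$ on $[0,1]$ and $v=(1,1)$ on $[1,1+\varepsilon]$. On the second interval the solution has $\lambda=(1,1)$, $z'=(2(\varrho-1),0)$ and $y'=0$. It reaches a point $z=(a,0)$ with $a>0$.

Let $J$ be the counterclockwise rotation by $\pi/2$, so that $M_1=I-J$. In the closed quadrant with sign vector $\sigma$ use $v=J\sigma/\varrho$. With $\lambda=\sigma$ we obtain
$$z'=(I-J)(J-I)\sigma=2J\sigma,\qquad y'=-2/\varrho\le-1 .$$
Passing to the next quadrant each time an axis is reached, $z$ runs counterclockwise round the square $|z_1|+|z_2|=a$ until time $2$. Therefore $y(2)\le-1+\varepsilon$. As $\varepsilon$ is arbitrary, $V(0)\le-1$.

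*The consequences.* No algorithm decides whether an integer polynomial has an integer zero [14]. An approximation of $V(0)$ with error less than $1/2$ would decide it. Convergent lower bounds would also decide it: search in parallel for an integer zero and for a lower bound greater than $-1$. Exactly one of the two searches succeeds. ∎

## 7. Conclusions

For strictly diagonally dominant relay systems, accuracy $\varepsilon$ requires in the worst case a number of control pieces of order $\varepsilon^{-k}$, where $k$ is the largest number of surfaces meeting at a point. This number suffices without any assumption on the transitions, and polynomial pieces of fixed degree do not improve the order. For algebraic problems, uniform stability makes the global optimal value computable. Uniqueness and continuous dependence alone do not, even with two surfaces.

Algorithm relies on quantifier elimination and is not meant as an efficient method. Terminal constraints are treated only through penalties. The initial state in Theorem 3.3 depends on $N$. For steps of equal length, our results place the worst-case order between $1/(k+1)$ and $1/k$ and do not determine it.

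## Appendix A. Proof of Proposition 2.1

Each $\xi\in K$ has a neighbourhood with two properties. The coordinates $x_i$ with $i\le m$, $i\notin I$, have constant nonzero signs there. The inequalities in (DD), with the set $I$ and the weights belonging to $\xi$, hold there with a positive margin for all $u\in U$.

Choose a finite cover of $K$ by such neighbourhoods, with a common margin $\mu>0$. Choose $\rho>0$ so that every closed ball of radius $\rho$ centred in $K$ lies in one of them. Divide $[0,T]$ into a fixed number of intervals of length at most $\rho/(2B)$.

Let $x$ and $\tilde x$ be as in (S), and put $d=x-\tilde x$ and $D=D(\tilde x,u)$. On one interval $[a,b]$, both functions remain in a single neighbourhood as long as $|d|\le\rho/2$. By measurable selection write
$$x'=f(x,u)+G(x,u)\lambda,\qquad\tilde x'=f(\tilde x,u)+G(\tilde x,u)\tilde\lambda+r,$$
where $\tilde\lambda_i\in\operatorname{Sign}\tilde x_i$ and $|r|=\operatorname{dist}(\tilde x',F(\tilde x,u))$. Put $\Delta=\lambda-\tilde\lambda$. Then $\Delta_i=0$ for $i\notin I$, and
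$$d'=G(x,u)\Delta+\bar r,\qquad|\bar r|\le\Lambda|d|+|r| .$$

For $i\in I$ let $s_i=\operatorname{sgn}d_i$ if $d_i\ne0$, and $s_i=\operatorname{sgn}\Delta_i$ otherwise. Since $d_i'=0$ almost everywhere on $\{d_i=0\}$, we have $|d_i|'=s_id_i'$ almost everywhere. Since Sign is monotone, $s_i\Delta_i=|\Delta_i|$. Therefore
$$\frac d{dt}\sum_{i\in I}\kappa_i|d_i|\le-\sum_{i\in I}\Big(\kappa_iM_{ii}-\sum_{j\in I\setminus\{i\}}\kappa_j|M_{ji}|\Big)|\Delta_i|+\sum_{i\in I}\kappa_i|\bar r_i| .\tag{A.1}$$
The first term on the right is at most $-\mu\sum|\Delta_i|$. The entries of $G$ are bounded by $B$, so $|d|'\le B\sum|\Delta_i|+|\bar r|$. Hence
$$W=|d|+\frac B\mu\sum_{i\in I}\kappa_i|d_i|$$
satisfies $W'\le C(W+|r|)$. A jump of $\tilde x$ increases $W$ by at most $C$ times its size. Gronwall's inequality gives $|d(t)|\le C'(|d(a)|+D)$ on $[a,b]$, as long as $|d|\le\rho/2$. The constants do not depend on $x$, $\tilde x$ or $u$.

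Iterating over the intervals gives $|d|\le L_0D$, with $L_0\ge1$, up to the first time at which $|d|$ exceeds $\rho/2$. If $L_0D<\rho/4$, every jump is smaller than $\rho/4$, so there is no such time. If $L_0D\ge\rho/4$, then $|d|\le\operatorname{diam}X\le(4L_0\operatorname{diam}X/\rho)\,D$. ∎

## Appendix B. Proof of Lemma 6.1

The integers will be winding numbers of small circles, measured by the enclosed areas. Here we identify $\mathbb R^2$ with $\mathbb C$, and $|\cdot|$ denotes the modulus.

Let $\Pi$ have $\nu$ variables and degree at most $d$, where $d\ge1$. Put
$$\hat\Pi(a_0,\dots,a_\nu)=a_0^d\,\Pi(a_1/a_0,\dots,a_\nu/a_0).$$
Compute an integer $L\ge1$ which is a Lipschitz constant of $\hat\Pi$ on $[-5,5]^{\nu+1}$ for the maximum norm. With controls $w_j\in[-1,1]^2$ and $w_*\in[0,1]$, consider
$$r'=\frac{w_*}{44L},\qquad\zeta_j'=w_j,\qquad a_j'=\zeta_j\wedge w_j\qquad(j=0,\dots,\nu),$$
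$$I_0'=\sum_j|\zeta_j|^4,\qquad I_1'=4\sum_j|\zeta_j|^2\operatorname{Re}\zeta_j,\qquad I_2'=4\sum_j(\operatorname{Re}\zeta_j)^2 .$$
This system has the required structure. Starting from zero, on $[0,2]$ we have $0\le r\le1/(22L)$, $|\zeta_j|\le2\sqrt2$ and $|a_j|\le4$. The polynomial $H=I_0+rI_1+r^2I_2$ satisfies
$$H(t)=\sum_j\int_0^t\big(|\zeta_j(s)+r(t)|^2-r(t)^2\big)^2ds\ge0 .$$
Define
$$Q=r^{6d+2}\big(r^4-(a_0-6r^2)^2\big)-H-\sum_j|\zeta_j|^2-\hat\Pi(a)^2 .$$

*Proof of (b).* Let $(n_1,\dots,n_\nu)$ be an integer zero of $\Pi$ and put $n_0=1$. For small $\bar r>0$ the functions
$$r(t)=\bar rt,\qquad\zeta_j(t)=\bar r\,(e^{2\pi in_jt}-1)$$
are generated on $[0,1]$ by admissible controls. Use zero controls on $[1,2]$. There $\zeta_j=0$, $H=0$ and $a_j=2\pi n_j\bar r^2$. Hence $\hat\Pi(a)=0$ and
$$Q=\bar r^{6d+6}\big(1-(2\pi-6)^2\big)>0 .$$

*Proof of (a).* Suppose that $Q>0$ at some time $t$, and write $r=r(t)$, $a=a(t)$. Then $r>0$ and
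$$|a_0-6r^2|<r^2,\qquad H(t)<r^{6d+6},\qquad|\zeta_j(t)|<r^{3d+3},\qquad|\hat\Pi(a)|<r^{3d+3}.$$
The function $g_j(s)=|\zeta_j(s)+r|^2-r^2$ vanishes at $0$ and is $11$-Lipschitz. So $|g_j(s)|^3\le33\int_0^sg_j^2$, which gives $|g_j|\le4r^{2d+2}$ on $[0,t]$.

In particular $|\zeta_j+r|^2\ge r^2/2$. Thus $\zeta_j+r$ has a Lipschitz argument $\vartheta_j$ with $\vartheta_j(0)=0$ and $|\vartheta_j'|\le2/r$. Integrating the identity $(\zeta_j+r)\wedge\zeta_j'=(r^2+g_j)\vartheta_j'$ gives
$$\big|a_j+r\operatorname{Im}\zeta_j(t)-r^2\vartheta_j(t)\big|\le16r^{2d+1}.$$
The bound on $\zeta_j(t)$ gives an integer $n_j$ with $|\vartheta_j(t)-2\pi n_j|\le2r^{3d+2}$. Hence
$$|a_j-2\pi n_jr^2|\le20r^{2d+1}.$$
For $j=0$ this yields $|2\pi n_0-6|<2$, so $n_0=1$. Both $a$ and $2\pi r^2(n_0,\dots,n_\nu)$ lie in $[-5,5]^{\nu+1}$. By homogeneity of $\hat\Pi$,
$$(2\pi r^2)^d\,|\Pi(n_1,\dots,n_\nu)|\le r^{3d+3}+20Lr^{2d+1}\le21Lr^{2d+1}.$$
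Therefore $|\Pi(n_1,\dots,n_\nu)|\le21Lr<1$. This number is an integer, so it is zero, and $\Pi$ has an integer zero. ∎
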